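\documentclass[final,10pt,journal,letterpaper]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[compress]{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A One-Inequality Proof of Budget-Optimal Contracting with Identical Effort-Averse Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a planner that averages the uncorrelated measurements of two or more identical sensors, each of which can reduce its noise by costly, hidden effort. Farokhi, Shames, and Cantoni proposed a contract that penalizes each sensor quadratically for its distance from the average. They stated that, under a curvature condition on the cost and the noise variance, no individually rational contract meets an error target with a smaller budget. A short proof of this theorem is given here, with a factor equal to the number of sensors corrected in the error target. The proof rests on one scalar inequality. Applied to a single sensor, the inequality shows that the intended effort is strictly dominant. Summed over the sensors, it bounds the budget of every competing contract, including those that induce unequal efforts. Examples show that the correction is necessary and that, for unequal efforts, the bound can fail without the curvature condition.
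\end{abstract}

\section{Introduction}
In crowd sensing, the accuracy of a report depends on work that the buyer of the report cannot see. The true value is not available either, so a report can only be judged against other reports. It is then natural to ask how little the buyer can pay for an estimate of prescribed accuracy.

Consider $n\geq2$ identical sensors whose reports are averaged. For this setting, the main theorem of Farokhi, Shames, and Cantoni~\cite[Proposition~8]{FSC} identifies an explicit quadratic contract as the cheapest individually rational one, provided that a curvature condition holds.\footnote{All numbering and comments concerning that work refer to the arXiv version~\cite{FSC}. A journal version is~\cite{FSCj}.} Their development characterizes the equilibria, proves existence by compactness, derives first-order and uniqueness conditions, and obtains the lower bound on the budget from symmetry of the equilibrium. In this paper, these steps are replaced by one observation. The contract charges each sensor a fixed price per unit of its variance, and the intended effort minimizes the cost of effort plus this charge. That fact is the incentive constraint of each sensor, and its sum over the sensors gives the lower bound.

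Two points in~\cite{FSC} need repair. First, the error of the average is computed in the proof of Proposition~7 there as the mean of the $n$ variances, whereas it is that mean divided by $n$. The theorem is therefore stated below in a form that covers both normalizations. Second, the same proof takes the efforts under an arbitrary contract to be equal, citing a corollary that concerns quadratic contracts with common parameters. No such step is needed here.

The closest earlier work is that of Cai, Daskalakis, and Papadimitriou~\cite{CDP}. They pay each worker a constant minus a multiple of the squared distance between its report and an estimate built from the other reports, and the contract of~\cite{FSC} is of this form. They tune the payment so that a chosen effort is dominant and leaves no surplus, and they use individual rationality to bound payments from below by effort costs. Both ideas are used here. Chen, Ghavidel, Gupta, and Huang~\cite{CGGH} minimize the total payment under an error constraint, in a Gaussian model that also allows false reports. In both works, the optimal efforts come from an allocation problem over all the sensors, and a separate argument shows that the payments implement them. Here no allocation problem has to be solved, because the incentive constraint already certifies optimality.

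The summation step is the classical sufficiency argument for Lagrange multipliers; see Everett~\cite{Everett}. Thus the ingredients are known, and the contribution is to reduce both halves of the theorem to the same inequality. No result from the cited papers is assumed.

The rest of the paper is arranged as follows. Section~\ref{sec:problem} recalls the model, and Section~\ref{sec:results} contains the theorem and its proof. Two examples are worked out in Section~\ref{sec:example}, and Section~\ref{sec:conclusions} concludes.

\section{Problem Formulation}\label{sec:problem}
The model is the symmetric one of~\cite{FSC}. Each of $n\geq2$ sensors chooses an effort $a_i\in\mathbb{R}_{\geq0}$, bears the cost $f(a_i)$, and reports $y_i=x+w_i$, where $x\in\mathbb{R}$ is the unknown quantity.

\begin{assumption}\label{asm:noise}
For every choice of efforts, $\mathbb{E}\{w_i\}=0$, $\mathbb{E}\{w_i^2\}=\eta(a_i)$, and $\mathbb{E}\{w_iw_j\}=0$ whenever $i\neq j$.
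\end{assumption}

\begin{assumption}\label{asm:maps}
Both $f:\mathbb{R}_{\geq0}\to\mathbb{R}$ and $\eta:\mathbb{R}_{\geq0}\to\mathbb{R}_{\geq0}$ have continuous second derivatives, with $f$ strictly increasing and $\eta$ strictly decreasing.
\end{assumption}

The planner forms the estimate $\hat{x}=(y_1+\dots+y_n)/n$. By Assumption~\ref{asm:noise}, its error is
\begin{align}\label{eqn:error}
E:=\mathbb{E}\{(x-\hat{x})^2\}=\frac{1}{n^2}\sum_{i=1}^n\eta(a_i).
\end{align}
A contract is a measurable map $\pi:\mathbb{R}^n\to\mathbb{R}^n$ from reports to payments, whose expectations are assumed to exist. It may treat the sensors differently, and, as for the quadratic contract of~\cite{FSC}, a realized payment may be negative. With $\alpha>0$ denoting the value of money to a sensor, the expected pay-offs and the budget are
\begin{align*}
\bar{C}_i&=\alpha\,\mathbb{E}\{\pi_i(y_1,\dots,y_n)\}-f(a_i),\\
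B&=\sum_{i=1}^n\mathbb{E}\{\pi_i(y_1,\dots,y_n)\}.
\end{align*}

\begin{definition}[Equilibrium and Individual Rationality]
An effort tuple is an equilibrium of a contract if no sensor can raise its expected pay-off by changing only its own effort. The contract is \textit{ex ante} individually rational if $\bar{C}_i\geq0$ for all $i$ at every equilibrium.
\end{definition}

The planner seeks the individually rational contract with the least budget among those whose equilibrium meets the target $E\leq v/n$. Here $v$ is a given number in the range of $\eta$.

\begin{remark}[Normalization]\label{rem:norm}
The target $E\leq\epsilon$ corresponds to $v=n\epsilon$. The formulas printed in~\cite[Proposition~8]{FSC} are those below with $v=\epsilon$. They correspond to the target $\frac1n\sum_i\eta(a_i)\leq\epsilon$, which is the one used in the proofs there.
\end{remark}

\section{Compensation Based on a Price for Variance}\label{sec:results}
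Define the intended effort, the price of variance, and the penalty coefficient by
\begin{align*}
a^*=\eta^{-1}(v),\quad
\lambda=-\frac{f'(a^*)}{\eta'(a^*)},\quad
\gamma=\frac{n^2}{(n-1)^2}\,\frac{\lambda}{\alpha}.
\end{align*}
As in~\cite{FSC}, these formulas presuppose $\eta'(a^*)\neq0$, so $\eta'(a^*)<0$ and $\lambda\geq0$. The contract of~\cite{FSC} is
\begin{align}\label{eqn:contract}
\pi_i^*(y_1,\dots,y_n)=\frac{f(a^*)}{\alpha}+\gamma\bigg[\frac{n-1}{n}\,v-(y_i-\hat{x})^2\bigg].
\end{align}

\begin{proposition}[Budget Optimality]\label{prop:main}
Let Assumptions~\ref{asm:noise} and~\ref{asm:maps} hold, and suppose that
\begin{align}\label{eqn:curvature}
\eta''(a)f'(a^*)-f''(a)\eta'(a^*)>0,\quad\forall a\in\mathbb{R}_{\geq0}.
\end{align}
\begin{enumerate}
\item[(i)] Under $\pi^*$, the effort $a^*$ is strictly dominant for every sensor. At the resulting unique equilibrium, every $\bar{C}_i$ is zero, $E=v/n$, and $B=nf(a^*)/\alpha$.
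\item[(ii)] Under any contract, any efforts for which $E\leq v/n$ and $\bar{C}_i\geq0$ for all $i$ require $B\geq nf(a^*)/\alpha$. Equality forces $a_1=\dots=a_n=a^*$.
\end{enumerate}
Hence $\pi^*$ is budget-optimal among all \textit{ex ante} individually rational contracts that meet the target $E\leq v/n$.
\end{proposition}

\begin{IEEEproof}
Let $h(a)=f(a)-f(a^*)+\lambda(\eta(a)-v)$. Then $h(a^*)=h'(a^*)=0$. Moreover, $h''>0$, since $h''(a)$ is the left side of~\eqref{eqn:curvature} divided by $-\eta'(a^*)>0$. Therefore
\begin{align}\label{eqn:key}
h(a)\geq0,\quad\text{with equality only at }a=a^*.
\end{align}

(i) As $n(y_i-\hat{x})=(n-1)w_i-\sum_{j\neq i}w_j$, Assumption~\ref{asm:noise} gives
$n^2\,\mathbb{E}\{(y_i-\hat{x})^2\}=(n-1)^2\eta(a_i)+\sum_{j\neq i}\eta(a_j)$. The pay-off under~\eqref{eqn:contract} is thus
\begin{align}\label{eqn:payoff}
\bar{C}_i=-h(a_i)-\frac{\lambda}{(n-1)^2}\sum_{j\neq i}\big(\eta(a_j)-v\big).
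\end{align}
The sum does not involve $a_i$, so $a^*$ is strictly dominant by~\eqref{eqn:key}. When every sensor chooses $a^*$, both terms vanish. Each sensor is then paid $f(a^*)/\alpha$ in expectation, and $E=v/n$ by~\eqref{eqn:error}.

(ii) Using $\bar{C}_i\geq0$, then~\eqref{eqn:key}, and then $\sum_i\eta(a_i)=n^2E\leq nv$ gives
\begin{align*}
\alpha B\geq\sum_{i=1}^nf(a_i)
&\geq nf(a^*)+\lambda\bigg(nv-\sum_{i=1}^n\eta(a_i)\bigg)\\
&\geq nf(a^*).
\end{align*}
The middle inequality is strict unless every $a_i$ equals $a^*$.
\end{IEEEproof}

The hypothesis $\lim_{a\to\infty}f(a)=\infty$ of~\cite{FSC} was not needed. Part~(ii) also yields the converse statement, in which the budget is fixed and the error is bounded.

\begin{corollary}[Performance Limit]\label{cor:limit}
Under the hypotheses of Proposition~\ref{prop:main}, any contract and efforts with $B\leq nf(a^*)/\alpha$ and $\bar{C}_i\geq0$ for all $i$ have $E\geq v/n$.
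\end{corollary}

\begin{IEEEproof}
If $E<v/n$, then equality holds in part~(ii). Every effort is then $a^*$, so $E=v/n$, a contradiction.
\end{IEEEproof}

\begin{remark}[Equilibrium Implies the Bound]
The inequality in part~(ii) uses~\eqref{eqn:curvature} only through $h\geq0$. By~\eqref{eqn:payoff}, $h\geq0$ holds exactly when $(a^*,\dots,a^*)$ is an equilibrium of $\pi^*$. So, whenever the intended efforts form an equilibrium of $\pi^*$, no individually rational contract meets the target more cheaply, whether or not~\eqref{eqn:curvature} holds.
\end{remark}

\begin{remark}[Equal Efforts]
The budget bound and the performance limit are stated in~\cite[Proposition~7 and Corollary~4]{FSC} without~\eqref{eqn:curvature}. If all sensors exert one effort $a$, they do follow from monotonicity alone, because $E=\eta(a)/n$ and $\alpha B\geq nf(a)$. For unequal efforts, the second example below shows that some further condition is required.
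\end{remark}

\section{Numerical Examples}\label{sec:example}
In both examples, $n=2$, $\alpha=1$, and $\eta(a)=1/(1+a)$.

First, take $f(a)=e^a$, as in the example of~\cite{FSC}. Condition~\eqref{eqn:curvature} holds for every $a^*$, because $f''$, $f'$, $\eta''$, and $-\eta'$ are positive. For the target $E\leq1/4$, one has $v=1/2$, $a^*=1$, and $\lambda=4e$. The contract~\eqref{eqn:contract} becomes
\begin{align*}
\pi_i^*(y_1,y_2)=5e-4e\,(y_1-y_2)^2,
\end{align*}
and its budget is $2e$. Taking $v=\epsilon=1/4$ instead gives $a^*=3$, the error $1/8$, and the larger budget $2e^3$. The factor $n$ in Remark~\ref{rem:norm} therefore cannot be omitted when $\epsilon$ bounds the mean squared error.

Second, take
\begin{align*}
f(a)=\frac{6a}{1+a}+a^3-a^2-a.
\end{align*}
Its derivative $6/(1+a)^2+(3a+1)(a-1)$ is at least $3/2-4/3>0$ on $[0,1]$ and is positive for $a\geq1$, so Assumption~\ref{asm:maps} holds. Consider the contract
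\begin{align*}
\pi_1=0,\qquad\pi_2=11-6(y_1-y_2)^2.
\end{align*}
Since $f(a)+6\eta(a)=5+(a-1)^2(a+1)$, the pay-offs are
\begin{align*}
\bar{C}_1&=-f(a_1),\\
\bar{C}_2&=6-6\eta(a_1)-(a_2-1)^2(a_2+1).
\end{align*}
The unique equilibrium is $(a_1,a_2)=(0,1)$, where both pay-offs are zero, $E=3/8$, and $B=f(1)=2$. This error corresponds to $v=3/4$ and $a^*=1/3$, for which $nf(a^*)/\alpha=59/27>2$. Hence the bound in part~(ii) can fail when~\eqref{eqn:curvature} is dropped and the sensors may be paid by different rules.

\section{Conclusions}\label{sec:conclusions}
For identical sensors with uncorrelated noise, and under the curvature condition~\eqref{eqn:curvature}, the budget optimality of the quadratic contract of~\cite{FSC} has been derived from the single inequality~\eqref{eqn:key}, with the error target correctly normalized. The same inequality gives dominance of the intended effort, uniqueness of the equilibrium, and the lower bound against all individually rational contracts.

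\begin{thebibliography}{9}

\bibitem{FSC}
F.~Farokhi, I.~Shames, and M.~Cantoni, ``Budget-constrained contract design for effort-averse sensors in averaging based estimation,'' arXiv:1509.08193, 2015.

\bibitem{FSCj}
F.~Farokhi, I.~Shames, and M.~Cantoni, ``Optimal contract design for effort-averse sensors,'' \emph{International Journal of Control}, vol.~93, pp.~738--745, 2020.

\bibitem{CDP}
Y.~Cai, C.~Daskalakis, and C.~Papadimitriou, ``Optimum statistical estimation with strategic data sources,'' in \emph{Proceedings of the 28th Conference on Learning Theory}, 2015; arXiv:1408.2539.

\bibitem{CGGH}
K.~Chen, D.~Ghavidel, V.~Gupta, and Y.-F.~Huang, ``Distributed estimation in the presence of strategic data sources,'' arXiv:1908.04780, 2019.

\bibitem{Everett}
H.~Everett~III, ``Generalized Lagrange multiplier method for solving problems of optimum allocation of resources,'' \emph{Operations Research}, vol.~11, no.~3, pp.~399--417, 1963.

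\end{thebibliography}

\end{document}
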